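# Counting the centroidal Voronoi partitions of a Gaussian sensory field on an interval: a transition at smoothness 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage strategies that learn a sensory field by Gaussian regression and feed the estimate to Lloyd's algorithm can stop at any centroidal Voronoi partition. We ask how many such partitions the field has. We consider $N$ robots on an interval and a Matérn field of smoothness $\nu$, conditioned to be positive. If $\nu>3/2$, then almost surely the partition is unique for all large $N$, so consistent estimation leads to globally optimal coverage. If $1/2\le\nu<3/2$, then almost surely the number of partitions and the number of locally optimal ones are both $\exp(\Theta(N^{1-2\nu/3}))$. The lower bound holds for every $0<\nu<3/2$. If $\nu=3/2$, the number grows at most polynomially, and the probability of uniqueness stays away from $0$ and $1$ as $N\to\infty$.

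## 1. Introduction

Robots that monitor a region are commonly steered to a centroidal Voronoi partition, in which each robot sits at the weighted centroid of the points closest to it (Cortés et al., 2004). The weight, or sensory field, is often unknown. Todescato, Carron, Carli, Pillonetto, and Schenato (2017) model it as a Gaussian random field with a radial kernel. They show that the robots can learn it while covering, and that their partitions then track Lloyd's algorithm for the true field over any finite horizon. Later work measures regret by the deviation from a centroidal Voronoi partition (Wei et al., 2021).

The value of these guarantees depends on how many such partitions exist. Think of robots along a pipeline, with the field describing the risk of a leak. If there is one partition, learning the field leads to the best deployment. If there are many, early and inaccurate estimates can decide the outcome. The kernel that defines the estimator also fixes the law of this number. To our knowledge, that law has not been studied.

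On a line, the classical condition for uniqueness is log-concavity (Fleischer, 1964; Trushkin, 1982; Kieffer, 1983). Caglioti et al. (2015) analyze a gradient flow for many points and smooth, nearly constant densities. Portales et al. (2024) prove that Lloyd's iterates converge to a critical point for analytic densities. None of these hypotheses holds for a Matérn field with $\nu<2$. In higher dimensions uniqueness already fails for two robots (Urschel, 2017), and the landscape has been explored numerically (Gonzalez et al., 2021).

The closest counting results concern elastic objects in random media. Fyodorov et al. (2018) find that the *mean* number of equilibria of an elastic line is exponential in its length, measured in units of the Larkin length (Larkin, 1970). They leave the growth in a typical sample open. Ben Arous et al. (2024) prove mean asymptotics for elastic manifolds of large embedding dimension. Our scaling heuristic comes from this literature. Our counts hold almost surely, and the disorder in our problem is not independent from robot to robot.

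We work on an interval, as in the line coverage problem of Davison et al. (2015). The contribution is twofold. First, we show that $\nu=3/2$ is the exact threshold for uniqueness in large teams, and that both outcomes persist at the threshold. Second, for $1/2\le\nu<3/2$ we determine the logarithm of the number of partitions up to constant factors.

Section 2 collects definitions and Section 3 states the problem. Sections 4–6 treat smooth, rough and critical fields, and Section 7 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Voronoi partitions

Let $\mathcal X=[0,1]$ and let $\mu$ be positive and continuous on $\mathcal X$. A partition into $N$ cells is given by boundaries $0=b_0<\dots<b_N=1$. Cell $i$ is $[b_{i-1},b_i]$, with length $\ell_i$ and $\mu$-weighted centroid $c_i$. The coverage cost is
$$H(b)=\sum_{i=1}^N\int_{b_{i-1}}^{b_i}(q-c_i)^2\mu(q)\,dq .$$
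The partition is a *centroidal Voronoi partition* (CVP) if $b_i=(c_i+c_{i+1})/2$ for $0<i<N$. The CVPs are the critical points of $H$, and they include its global minimizers. We call a CVP *stable* if it is a local minimizer.

### 2.2. Coverage control algorithm

Lloyd's map is $G_i(b;\mu)=(c_i+c_{i+1})/2$. In the server-based algorithm of Todescato et al. (2017), the partition obeys
$$b(k+1)=G(b(k);\hat\mu_k),\tag{1}$$
where $\hat\mu_k$ is the current continuous estimate. Any convention may be used when $\hat\mu_k$ is not positive.

### 2.3. Gaussian sensory fields

A Matérn field of smoothness $\nu>0$ is a centered stationary Gaussian process with spectral density
$$S(\omega)=S_0\langle\omega\rangle^{-2\nu-1},\qquad \langle\omega\rangle=(\kappa^2+\omega^2)^{1/2},\qquad S_0,\kappa>0.\tag{2}$$
The case $\nu=1/2$ is the exponential kernel.

## 3. Problem formulation

Centroids require a positive weight. We therefore use the law $\mathbb P_+$ of the field conditioned on $\min_{\mathcal X}\mu>0$, an event of positive probability. Let $Z_N$ be the number of CVPs with $N$ cells, and $Z_N^{\rm st}$ the number of stable ones. We seek their growth as $N\to\infty$ for a single realization of $\mu$.

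The following heuristic is not used in the proofs. On cells of length $h$, the irregular part of the field has size $h^\nu$. Sliding $L$ consecutive robots by half a cell changes the cost by about $h^\nu\sqrt L$, in units of the cost of one cell. The stretching needed to do so costs about $1/L$. The two balance at $L=h^{-2\nu/3}$. With $h=1/N$, this suggests about $N^{1-2\nu/3}$ independent choices.

## 4. Smooth fields

**Proposition 1 (Uniqueness).** *Let $\nu>3/2$. Then, $\mathbb P_+$-almost surely, $Z_N=1$ for all sufficiently large $N$. The same holds for the Gaussian kernel.*

For $3/2<\nu<2$ the field is not twice differentiable. The proof rests on random cancellation between cells, established simultaneously for all CVPs.

The next elementary result relates the count to the learning algorithm.

**Proposition 2 (Long-run behavior).** *Fix $N$ and work under $\mathbb P_+$.*

*(i) Suppose $\hat\mu_k\to\mu$ in probability in the sup norm. On the event $Z_N=1$, iteration (1) converges in probability to the global minimizer of $H$, from any initial partition.*

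*(ii) If $Z_N<\infty$, every stable CVP has arbitrarily small neighborhoods $U$ such that $G(U;\hat\mu)\subset U$ for all $\hat\mu$ sufficiently close to $\mu$.*

The hypothesis in (i) is the consistency property of Todescato et al. (2017, Proposition 2). For smooth fields on an interval and large teams, their finite-horizon guarantee thus becomes convergence to the optimum.

## 5. Rough fields

The constants $c,C>0$ below depend only on the kernel and on the minimum and maximum of $\mu$.

**Proposition 3 (Many stable partitions).** *Let $0<\nu<3/2$. Then, $\mathbb P_+$-almost surely, for all sufficiently large $N$,*
$$\log Z_N^{\rm st}\ge cN^{1-2\nu/3}.$$

**Proposition 4 (Matching upper bound).** *Let $1/2\le\nu<3/2$. Then, $\mathbb P_+$-almost surely, for all sufficiently large $N$,*
$$\log Z_N\le CN^{1-2\nu/3}.$$

For the exponential kernel there are therefore $\exp(\Theta(N^{2/3}))$ stable partitions. By Proposition 2(ii), each can trap the learning iteration once the estimate is accurate enough.

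## 6. The critical kernel

The threshold is the widely used kernel proportional to $(1+\kappa|x-x'|)e^{-\kappa|x-x'|}$.

**Proposition 5 (Critical behavior).** *Let $\nu=3/2$. For every integer $m\ge1$,*
$$\liminf_{N\to\infty}\mathbb P_+[Z_N=1]>0,\qquad \liminf_{N\to\infty}\mathbb P_+[Z_N^{\rm st}\ge 2^m]>0 .$$
*Moreover, $\log Z_N=O(\log N)$ holds $\mathbb P_+$-almost surely.*

## 7. Conclusions

On an interval, the smoothness of a Matérn kernel decides whether a large team has one centroidal Voronoi partition or stretched-exponentially many. We have not proved the upper bound for $\nu<1/2$, the convergence of $N^{2\nu/3-1}\log Z_N$, or a limit law at $\nu=3/2$. The proofs use the order of the line and do not cover planar regions.

## Appendix

### A.1. Common estimates

We use four standard facts. For the first two, see Adler and Taylor (2007).

- **Dudley.** A centered Gaussian process has expected supremum at most $C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N$ is its covering number in the $L^2$ metric.
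- **Borell–TIS.** If all its variances are at most $v$, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/(2v)}$.
- **Cameron–Martin.** If $\psi$ has reproducing kernel norm $\|\psi\|$ for a centered Gaussian field $g$, then $\mathbb P[g-\psi\in E]\ge e^{-\|\psi\|^2}\mathbb P[g\in E]^2$. This follows from the shift formula and Cauchy–Schwarz.
- **Entropy.** On a bounded interval, the unit balls of $H^1$ and $C^{5/4}$ have sup-norm entropy $\log\mathcal N(\delta)$ at most $C/\delta$ and $C\delta^{-4/5}$, respectively (Birman & Solomyak, 1967; Kolmogorov & Tikhomirov, 1959).

Let $\Omega_M$ be the event that $2/M\le\mu\le M/2$ on $\mathcal X$ and, if $\nu\ge3/2$, that $|\mu'|\le M/2$ there. These events exhaust the positivity event up to a null set, so we fix $M$. Unless stated otherwise, constants depend only on $M$ and the kernel. For small $h$ with $1/h\in\mathbb N$, put
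$$\nu_*=\min(\nu,3/2),\qquad L=\lceil h^{-2\nu_*/3}\rceil,\qquad \tau=hL^{1/4},\qquad \sigma=\tau^{\nu-\nu_*}.$$

**Splitting the field.** We follow the finite-range construction of Bauerschmidt (2013). Choose an even Schwartz function $\varphi\ge0$ with $\varphi(0)>0$, with Fourier transform supported in $[-1,1]$, and with $\int_0^\infty t^{2\nu}\varphi(t)\,dt=1$. On an enlarged probability space, write $\mu=f+g$ with independent stationary Gaussian terms, where $g$ has spectral density
$$S_g(\omega)=S(\omega)\int_0^{\tau\langle\omega\rangle}t^{2\nu}\varphi(t)\,dt\ \asymp\ \min(\tau,1/|\omega|)^{2\nu+1}.\tag{A.1}$$
The function $S_g=S_0\int_0^\tau t^{2\nu}\varphi(t\langle\omega\rangle)\,dt$ is entire of exponential type at most $\tau$. By Paley–Wiener, the restrictions of $g$ to sets more than $\tau$ apart are independent.

For the Gaussian kernel, use the definition in (A.1) with $\nu=2$. The upper bound on $S_g$ remains true, and Proposition 1 needs neither the lower bound nor finite range.

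Consider the following bounds on $\mathcal X$:
$$M^{-1}\le f\le M,\quad h|f'|\le M/L,\quad h^2|f''|\le L^{-4/3},\quad h^4|f^{(4)}|\le L^{-19/9},\tag{A.2}$$
$$|g|\le L^{-10/9}.\tag{A.3}$$
Outside an event of probability $O(h^2)$, (A.3) holds and $\Omega_M$ implies (A.2).

Indeed, the standard deviations of $g$ and $f^{(j)}$ are $O(\tau^{\nu_*})$ and $O((1+\tau^{\nu_*-j})\log(1/h))$. That of $g'$ is $O(\tau^{1/2})$ when $\nu\ge3/2$. The $L^2$ metrics are Hölder with constants polynomial in $1/h$, so taking suprema costs only another logarithm. Finally,
$$\tau^{\nu_*}=O(L^{-9/8}),\qquad h^2\tau^{\nu_*-2}=O(L^{-3/2}),\qquad h^4\tau^{\nu_*-4}=O(L^{-17/8}),$$
and $h+h^\nu$ is polynomially smaller than $1/L$ when $\nu<3/2$.

From now on we condition on an $f$ satisfying (A.2). Pathwise estimates also assume (A.3).

**Cell functionals.** For a cell $[a,b]$ of length $\ell$ and a function $u$, write $\tilde u(x)=u(\frac{a+b}2+\ell x)$ for $|x|\le\frac12$. Put $\bar u=\int\tilde u$, $\Delta u=u(b)-u(a)$, and
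$$A(u)=\int(12x^2-1)\tilde u,\qquad B(u)=\Delta u-12\int x\tilde u,\qquad T(u)=\frac{u(a)+u(b)}2-\bar u .$$
All three vanish on affine functions. A subscript $i$ refers to cell $i$.

Call a cell *short* if $h/C\le\ell\le Ch$. A *chain* is a sequence of consecutive short cells. On short cells in $\mathcal X$,
$$A(f)=\tfrac{\ell}{30}\Delta f',\qquad B(f)=\tfrac{\ell^2}{60}\Delta f'',\qquad T(f)=\tfrac{\ell}{12}\Delta f'\qquad\text{up to }O(L^{-19/9}),\tag{A.4}$$
because these formulas are exact for cubics. The centroid lies at offset $\ell\theta$ from the midpoint, where $\theta=\int x\tilde\mu/\bar\mu$. By (A.2) and (A.3),
$$\theta,\ \Delta\mu=O(L^{-1}),\qquad A(\mu),\ B(\mu),\ T(\mu)=O(L^{-10/9}).\tag{A.5}$$

For a sequence $z$ with at most $11L$ terms, define
$$[z]=\max_W\ L^{5/4}|W|^{-1/4}\Big|\sum_{i\in W}z_i\Big|,$$
where $W$ ranges over intervals of indices. Every partial sum of $z$ is $O([z]/L)$. Summation by parts gives $[wz]\le C[z]$ for bounded weights $w$ with increments $O(1/L)$.

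**Lemma 6 (Gaussian sums).** *Let $(\mathsf m,\beta)=(A,1)$, or let $\nu\ge1/2$, $\mathsf m\in\{B,T\}$ and $\beta=1/2$.*

*(i) For a fixed chain in $\mathbb R$, the sum $\sum_i\alpha_i\mathsf m_i(g)$ has standard deviation at most $C\sigma L^{-3/2}\|\alpha\|_2$.*

*(ii) Take a fixed family of chains with a common number of cells, at most $11L$. Let $\mathcal N$ be its covering number for the distance $\max_i|b_i-b_i'|/h$. Then*
$$\mathbb E\sup\,[\mathsf m(g)]\le C\sigma\Big(1+\int_0^1\sqrt{\log\mathcal N(t^{1/\beta})}\,dt\Big).$$

*Proof.* Put $s=\nu_*+1/2\le2$. Since $S_g\le C\sigma^2|\omega|^{-2s}$, the standard deviation of a linear functional of $g$ is at most $C\sigma$ times its supremum over functions with Sobolev seminorm $|u|_{H^s(\mathbb R)}\le1$.

On an interval $I$ of length comparable to $h$, the Poincaré and Sobolev inequalities give an affine function $l$ with
$$\|u-l\|_{L^\infty(I)}\le Ch^{\nu_*}|u|_{H^s(I)}.$$
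If $s\ge1$, they also give $|u-l|_{C^{1/2}(I)}\le Ch^{\nu_*-1/2}|u|_{H^s(I)}$. For intervals with bounded overlap, $\sum_I|u|^2_{H^s(I)}\le C|u|^2_{H^s(\mathbb R)}$. Cauchy–Schwarz and $h^{\nu_*}\le CL^{-3/2}$ prove (i).

For the difference between two chains at distance $\delta\le1$, the same argument gains a factor $\delta^\beta$. Indeed, the integral kernels change by $O(\delta)$ in $L^1$, and the point values in $B$ and $T$ are controlled by the Hölder bound. The vectors $L^{-1/4}|W|^{-1/4}\mathbf 1_W$ are bounded in $\ell^2$, with covering numbers polynomial in the inverse radius, uniformly in $L$. Dudley's bound gives (ii). ∎

### A.2. Estimates along a centroidal partition

**Shooting.** We use the recursion of Max (1960) and Lloyd (1982). For this purpose only, extend $\mu$ by $\mu(1)$ to the right of $\mathcal X$. Given $r_0>0$ and $b_0=0$, define successively
$$c_i=b_{i-1}+r_{i-1},\qquad \int_{b_{i-1}}^{b_i}(q-c_i)\mu\,dq=0\quad(b_i>c_i),\qquad r_i=b_i-c_i .$$
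These are $C^1$ functions of $r_0$. The CVPs are the solutions of $b_N(r_0)=1$.

Let a dot denote $d/dr_0$, and put $a_i=r_i\mu(b_i)$, $\xi_i=\dot c_i$ and $J_i=2a_i\dot r_i$. Differentiation gives $a_i\dot b_i+a_{i-1}\dot b_{i-1}=\ell_i\bar\mu_i\xi_i$. Hence
$$J_i=J_{i-1}+2V_i\xi_i,\qquad \xi_{i+1}=\xi_i+J_i/a_i,\qquad \xi_1=1,\quad J_0=2a_0,\tag{A.6}$$
where $V_i=\ell_i\bar\mu_i-a_i-a_{i-1}$. Since $r_{i-1}=\ell_i(\frac12+\theta_i)$ and $r_i=\ell_i(\frac12-\theta_i)$,
$$V_i=-\ell_iT_i(\mu)+\ell_i\theta_i\Delta_i\mu.\tag{A.7}$$

**An almost conserved quantity.** The numbers $r_{i-1},r_i,\ell_i$ are comparable, because $\mu$ is bounded above and below. Put $Q_i=\log(r_i^3\mu(b_i))$. On a short cell, (A.5) gives
$$Q_i-Q_{i-1}=-12\theta_i+\frac{\Delta_i\mu}{\bar\mu_i+T_i(\mu)}+O(L^{-3})=\frac{B_i(\mu)}{\bar f_i}+O(L^{-19/9}).\tag{A.8}$$
In particular, the increments of $Q$ are $O(L^{-10/9})$.

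Let $k=\lceil\log(1/h)\rceil$. A *stretch at scale $h$* consists of at most $kL$ consecutive cells of a CVP, the first of length in $(h/2,h]$. By induction using (A.8), $Q$ varies by $o(1)$ along a stretch, and all its cells are short. Also $\ell_{i+1}/\ell_i=1+O(1/L)$.

Divide the stretch into groups of $L$ cells, and write $[\cdot]_j$ for the seminorm on group $j$. By (A.4) and summation by parts, $\sum_WB_i(f)=O(L^{-4/3}+|W|L^{-19/9})$ within a group. Therefore
$$[\Delta Q]_j\le C[B(g)]_j+o(1).\tag{A.9}$$

If $\nu\ge3/2$ and $h=1/N$, then $L=N$. Every CVP with $N$ cells has a short cell, since neighboring lengths are comparable and their mean is $h$. Applying (A.8) in both directions shows that all its cells are short. We then treat the whole CVP as one group.

**Lemma 7 (Uniform cancellation).** *Let $\nu\ge1/2$. Each conclusion below holds under (A.3), outside an event of the stated conditional probability.*

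*(a) Outside probability $h^2$, every stretch at scale $h$ of every CVP satisfies $\sum_j[T(g)]_j\le Ck$.*

*(b) Let $\nu\ge3/2$, $h=1/N$ and $t_0\le t\le1/\sigma$, with $t_0$ a large constant. Outside probability $e^{-ct^2}$, every CVP with $N$ cells satisfies $[B(g)]+[T(g)]\le C\sigma t$.*

*Proof.* Index the stretch from $0$, and put
$$y_i=h^{-1}\int_0^{b_i}f^{1/3},\qquad v_i=2h^{-1}e^{Q_i/3}\asymp1 .$$
We have $\frac h2(v_{i-1}+v_i)=r_{i-1}\mu(b_{i-1})^{1/3}+r_i\mu(b_i)^{1/3}$. The trapezoid rule, (A.2), (A.3) and (A.5) then give
$$y_i-y_{i-1}=\tfrac12(v_{i-1}+v_i)+O(L^{-10/9}).\tag{A.10}$$

Consider the class of all pairs $(b,v)$ that satisfy (A.10), where $v_i\asymp1$ and $b$ is a chain of $kL$ cells starting in $\mathcal X$. This class does not depend on $g$. An incomplete stretch is continued with constant $v$, the coordinate $y$ being extended affinely beyond $\mathcal X$.

The *type* of a pair records three integers for each group $j$:
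$$R_j=1+\lfloor[\Delta v]_j\rfloor,\qquad \lfloor Lv_{(j-1)L}\rfloor,\qquad \lfloor y_{(j-1)L}\rfloor .$$
The last two have $O(h^{-2})$ joint values in the first group. Given the data of group $j$, each has $O(R_j)$ possible values in the next group. So at most $Ch^{-2}(CR)^{3k}$ types satisfy $\sum_jR_j\le kR$.

Fix a type and a group. By (A.10), $y_i=F(i/L)+F_1(i/L)$ on this group, where $F'$ interpolates $Lv$ linearly. Up to a fixed affine function, $F$ lies in a ball of radius $CR_j$ in $C^{5/4}$. The function $F_1$ starts at $0$ and has Lipschitz constant $O(L^{-1/9})$, and only $L$ of its values matter. Hence
$$\log\mathcal N(\delta)\le C(R_j/\delta)^{4/5}+C\min\{L^{-1/9}/\delta,\ L\log(2/\delta)\}.$$
Set $\delta=t^2$ and split the integral in Lemma 6(ii) at $t=1/L$. This gives
$$\mathbb E\sup\,([B(g)]_j+[T(g)]_j)\le C\sigma R_j^{2/5}.$$

Let $\Sigma=\sum_j([B(g)]_j+[T(g)]_j)$. Over a type with $\sum_jR_j\le kR$, its supremum has mean at most $C\sigma k\sqrt R$. By Lemma 6(i), it is a supremum of centered Gaussian variables of variance at most $C\sigma^2k$. Thus, for $t\ge t_0$,
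$$\mathbb P[\sup\Sigma>\sigma tk\sqrt R]\le e^{-ct^2kR}.\tag{A.11}$$
For a large constant $t$, these probabilities sum to at most $h^2$ over all types and all integers $R\ge1$.

Outside the exceptional event, take an actual stretch and set $R=\lceil k^{-1}\sum_jR_j\rceil$. Since $[\Delta v]_j\le C[\Delta Q]_j$, (A.9) gives $R\le C+C\sigma t\sqrt R$. Hence $R\le C$ and $\Sigma\le C\sigma tk$. This proves (a).

For (b), repeat the argument with $k=1$, fixing $b_0=0$ and $b_N=1$. Then $Lv_0=y_N+O(R_1)$, so there are only $O(R)$ types with $R_1=R$. The probabilities (A.11) sum to at most $e^{-ct^2}$, and $\sigma t\le1$ again gives $R\le C$. ∎

### A.3. Proof of Proposition 1

Let $\nu\ge3/2$ and $h=1/N$. We first prove the following pathwise statement.

> There is $c_0>0$ such that, for large $N$, if every CVP with $N$ cells satisfies $[B(g)]+[T(g)]\le c_0$, then $Z_N=1$.

Take a CVP, and put $\eta=2e^{Q_0/3}$. By (A.9), $Q_i=Q_0+O(h)$. So on cell $i$,
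$$\ell_i=\eta f^{-1/3}(1+O(h)),\qquad a_i=\tfrac12\ell_if\,(1+O(h)).$$
By (A.2), $f'$ is bounded and varies by $o(1)$ over a cell. Define $z^*=-\eta^2f^{-2/3}f'/6$. With $f$ and $f'$ evaluated at $b_{i-1}$, (A.4) and (A.7) give, up to errors $o(h^3)$,
$$\Delta_iz^*=-\frac{\ell_i^2}6\Delta_if'+\frac{\ell_i^3f'^2}{9f},\qquad \frac{z^*(b_{i-1})^2}{a_i}=\frac{\ell_i^3f'^2}{18f},$$
$$2V_i=-2\ell_iT_i(g)-\frac{\ell_i^2}6\Delta_if'+\frac{\ell_i^3f'^2}{6f}.$$
Since $\frac16-\frac1{18}=\frac19$,
$$\Delta_iz^*=2V_i-z^*(b_{i-1})^2/a_i+2\ell_iT_i(g)+o(h^3).\tag{A.12}$$

By (A.6), the ratio $z_i=J_i/\xi_{i+1}$ obeys
$$z_i=\Theta_i(z_{i-1}+2V_i),\qquad \Theta_i(w)=\frac{w}{1+w/a_i},\qquad \frac{\xi_{i+1}}{\xi_i}=1+\frac{z_{i-1}+2V_i}{a_i},$$
as long as the $\xi_i$ are positive. Let $\hat z$ solve the same recursion from $\hat z_0=z^*(0)$, and put $\epsilon_i=\hat z_i-z^*(b_i)$.

We have $V_i=o(h^2)$. So, while $|\epsilon_{i-1}|\le h^2$,
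$$\hat z_i-\hat z_{i-1}=2V_i-\hat z_{i-1}^2/a_i+o(h^3).$$
Subtracting (A.12) and summing gives
$$|\epsilon_i|\le Ch\sum_{l<i}|\epsilon_l|+Ch^2[T(g)]+o(h^2).$$
If $c_0$ is small, Gronwall's inequality keeps $|\epsilon_i|\le h^2$ for all $i\le N$.

Now $z_0=2a_0>\hat z_0$, and $\Theta_i$ is increasing on $(-a_i,\infty)$. By induction, $z_i\ge\hat z_i$ and $\xi_{i+1}>0$ for all $i\le N$. Therefore $\dot b_N=(\xi_N+\xi_{N+1})/2>0$ at every solution of $b_N(r_0)=1$. A $C^1$ function on an interval cannot take a value twice with positive derivative at every preimage. This proves the statement.

For $\nu>3/2$, $\sigma$ is a negative power of $N$. Lemma 7(b) with $t=\log N$ and the Borel–Cantelli lemma complete the proof. ∎

### A.4. Proof of Proposition 2

Allow cells of zero length, each being its own centroid. On the resulting compact simplex, $G$ is jointly continuous in $(b,\mu)$ and preserves the coordinatewise order in $b$. At a fixed point, a degenerate cell would force its neighbors, and hence all cells, to be degenerate. So the fixed points are the CVPs.

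(i) The orbits of the least and greatest points are monotone and converge to the unique CVP $b^*$. Hence $G^m(\cdot;\mu)\to b^*$ uniformly. For fixed $m$, joint continuity gives $b(k+m)-G^m(b(k);\mu)\to0$ in probability. Let $k\to\infty$ and then $m\to\infty$.

(ii) Choose a small closed ball around a stable CVP $b^*$ in which $b^*$ is the only CVP and the only minimizer of $H$. Let $U$ be the part of the ball where $H\le H(b^*)+\epsilon$. For small $\epsilon$, both $U$ and $G(U;\mu)$ lie in the interior of the ball. Lloyd's map strictly decreases $H$ away from its fixed points. So the compact set $G(U;\mu)$ lies in the interior of $U$, and this persists for nearby $\hat\mu$. ∎

### A.5. Proof of Proposition 3

We charge a position-dependent price for each boundary and let the number of cells vary. The price jumps only at points that the field forces boundaries to avoid, so minimizers are stable CVPs. Pinning by rare strong obstacles is a familiar idea for interfaces (Dirr et al., 2011).

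Take $h=1/N$ and $n=\lceil N^{1-2\nu/3}\rceil$. Keep $\tau$, but replace $L$ by $N/n$. This does not increase $L$, so (A.2)–(A.5) and Lemma 6 remain valid. Use the cube-root coordinate of Panter and Dite (1951),
$$y(q)=\gamma^{-1}\int_0^qf^{1/3},\qquad \gamma=N^{-1}\int_0^1f^{1/3}.$$
The *size* of an interval is its length in $y$. Write $1+d_i$ for the size of cell $i$. A partition with $N'$ cells then has $\sum_i d_i=N-N'$. Divide $\mathcal X$ into $n$ *blocks* of size $L$.

**Step 1: prices.** Let $e(a,b)=12\min_c\int_a^b(q-c)^2\mu\,dq$. Exactly,
$$e(a,b)=\ell^3(\bar\mu+A(\mu)-12\bar\mu\theta^2).\tag{A.13}$$
Let $p$ be a lower semicontinuous step function with $|p|\le\Pi$, where $\Pi$ is a constant chosen below. Over partitions with any number $N'$ of cells, minimize
$$E_p=\gamma^{-3}\sum_{i=1}^{N'}e(b_{i-1},b_i)+\sum_{i=1}^{N'-1}\Big(2+\frac{p(b_i)}L\Big).$$
For large $N$, minimizers exist and have no degenerate cells. A minimizer with no boundary at a jump of $p$ is a stable CVP.

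With $c$ the centroid of $[a,b]$, the derivative $\partial_be=12(b-c)^2\mu(b)$ decreases in $a$. Therefore
$$e(a,b')+e(a',b)\le e(a,b)+e(a',b')\qquad(a\le a'\le b'\le b).\tag{A.14}$$

Every cell of a minimizer has size in $[1/10,2]$. To see this, note that $\gamma^{-3}e=(1+o(1))\,\text{size}^3$ for sizes at most $4$. Bisecting a cell of size $2$ saves $6+o(1)$, which exceeds the price. By (A.14), the same cut in a larger cell saves at least as much. Merging a cell of size below $1/10$ with a neighbor costs at most $1.26+o(1)$, which is below the price.

We also need the following interpolation property. Its proof is the standard exchange argument for costs satisfying (A.14) (Aggarwal et al., 1994).

> Along a path of prices continuous in the sup norm, suppose one end has a minimizer with at most $N$ cells and the other has one with at least $N$. Then some price on the path has a minimizer with exactly $N$ cells.

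The parameters admitting a minimizer with at most $N$ cells form a closed set, as do those admitting one with at least $N$. The two sets cover the path, so they meet. At a common parameter, we may suppose that minimizers $b,b'$ have $N_1<N<N_2$ cells. Put $j=N-N_1$. Since $b_0\le b_j'$ and $b_{N_1}>b'_N$, some $i$ satisfies $b_i\le b'_{i+j}\le b'_{i+j+1}\le b_{i+1}$. Exchange the tails of $b$ and $b'$ there. By (A.14) the sum of the energies does not increase, so both new partitions are minimizers. One of them has $N$ cells.

**Step 2: the energy in a block.** Consider chains inside block $j$ with cell sizes in $[1/10,2]$ that start within size $2$ of its left end. Put $D=L\sum d_i^2$, so that $\sum|d_i|\le\sqrt{10D}$. Taking the supremum over these chains, define
$$X_j(g)=\sup\frac{L|\sum_iA_i(g)|}{1+\sqrt D}.$$

Continue each chain by cells of size $1$ to a common number of cells. If $D\le R^2$ with $R\ge1$, the interpolated function $i/L\mapsto y(b_i)-i$ lies in an $H^1$ ball of radius $CR$. By Lemma 6, the supremum of the numerator over these chains has mean at most $C\sqrt R$, and the variances are bounded. Borell–TIS and a sum over dyadic $R$ give
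$$\mathbb P[X_j>t]\le Ce^{-ct^2}.$$
Blocks are much longer than $\tau$, so the odd $X_j$ are independent, and so are the even ones. We can therefore fix constants $X_0,C_0$ with
$$\mathbb P[X_j>X_0]\le\tfrac16,\qquad \mathbb P\Big[\sum_jX_j^2>C_0n\Big]\le2e^{-n}.\tag{A.15}$$

For a cell $I$ of such a chain, $\gamma^3(1+d)^3=\ell^3\bar f\,(1+O(L^{-2}))$. So (A.13) gives
$$\gamma^{-3}e+2=d^2(3+d)+\int_I\Big(3+\frac gf\Big)dy+\frac{A(\mu)}{\bar f}+O\Big(\frac{|d|}L+\frac1{L^2}\Big).$$
We have $\ell_i=\gamma(1+d_i)/\overline{f^{1/3}}_i$. Thus (A.2), (A.4) and summation by parts give $L\sum A_i(f)/\bar f_i=O(1+\sqrt D)$. Also,
$$\sum p(b_i)=\int p\,dy-\sum p(b_i)d_i+O(\operatorname{TV}p),$$
where $\operatorname{TV}p$ is the total variation of $p$ in the block.

Up to a term depending only on the endpoints of the chain, $L$ times its contribution to $E_p$ is therefore
$$\mathcal E=L\sum d_i^2(3+d_i)-\sum p(b_i)d_i+L\sum\frac{A_i(g)}{\bar f_i}+O(1+\sqrt D+\operatorname{TV}p).\tag{A.16}$$
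The first term lies between $2D$ and $4D$. By summation by parts, the third is at most $CX_j(1+\sqrt D)$ in absolute value.

The cells of a minimizer that lie inside a block form such a chain, of total size at least $L-4$. It minimizes $\mathcal E$ among chains with the same endpoints.

**Step 3: blocks with constant price.** Compare this chain with one made of equal sizes and with $\sum d_i=p/8+O(1)$. The competitor has $\mathcal E\le-p^2/32+C(1+X_j)^2$. By (A.16), the minimizer satisfies
$$p\sum d_i\ge\frac{p^2}{32}-C(1+X_j)^2,\qquad D\le C(1+X_j+|p|)^2.\tag{A.17}$$
Fix $\Pi$ large in terms of $X_0$ and $C_0$. In particular, if $X_j\le X_0$ and $p=\pm\Pi$, then $\sum d_i$ has the sign of $p$.

**Step 4: pinned blocks.** Let $y_*$ be the center of block $j$ in the coordinate $y$. Let $w=\lceil\delta L\rceil$ with $\delta<1/4$, and define
$$\psi_j=\frac{\cos(2\pi(y-y_*))-1}{wL}\,\mathbf 1_{\{|y-y_*|\le w\}}.$$
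Call the block *pinned* if $X_j(g-\Gamma\psi_j)\le X_0$. We choose $\Gamma$ and $\delta$ so that no minimizer has a boundary at the center of a pinned block, provided $p$ has at most one jump in that block.

Put $Y=L\sum A_i(\psi_j)/\bar f_i$, so that $|Y|\le C$. In a pinned block, (A.16) gives
$$D+\Gamma Y-C_1\le\mathcal E\le5D+\Gamma Y+C_1,\tag{A.18}$$
with $C_1$ independent of $\Gamma$ and $\delta$.

Suppose the chain has a boundary at $y_*$. By Cauchy–Schwarz, its boundaries in the support of $\psi_j$ are within $C\sqrt{\delta D}$ of consecutive points of $y_*+\mathbb Z$. Since
$$\int_{-1/2}^{1/2}(12x^2-1)\cos(2\pi x+\pi)\,dx=\frac6{\pi^2},$$
each cell inside the support has $wL\,A_i(\psi_j)=6/\pi^2+O(\sqrt{\delta D})+o(1)$. There are between $w-2$ and $20w$ such cells. So for large $N$,
$$Y\ge c_1-C\sqrt{\delta D},\tag{A.19}$$
with $c_1>0$. In the same way, a boundary at $y_*+1/2$ gives $Y\le-c_1+C\sqrt{\delta D}$.

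There is a competitor with a boundary at $y_*+1/2$, equal sizes on each side, and $D\le C$. For small $\delta$ it has $Y\le0$. By (A.18), the minimizer then has $D+\Gamma Y\le C_2$, with $C_2$ independent of $\Gamma$ and $\delta$. Hence
$$Y\le C_2/\Gamma,\qquad D\le C_2+C\Gamma .$$
Choose $\Gamma>2C_2/c_1$, and then $\delta$ small. These bounds now contradict (A.19), so the center is not a boundary.

The function $\psi_j$ is $C^{1,1}$, has support of length $O(wh)$, and satisfies $|\psi_j^{(l)}|\le Ch^{-l}/(wL)$ for $l\le2$. Put $s=\nu+1/2\le2$. By (A.1) and Sobolev interpolation, its squared reproducing kernel norm for $g$ is at most
$$C\big(\tau^{-2s}\|\psi_j\|_2^2+|\psi_j|_{H^s}^2\big)\le\frac{Ch^{-2\nu}}{\delta L^3},\tag{A.20}$$
which is bounded in $N$.

**Step 5: counting.** Call a triple of blocks $(4l+1,4l+2,4l+3)$ a *switch* if its outer blocks are pinned and its middle block has $X_j\le X_0$. These events are independent. By (A.15), (A.20) and Cameron–Martin, their probabilities are bounded below.

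Fix a small $\epsilon>0$. Outside probability $Ce^{-cn}$, we have $\sum X_j^2\le C_0n$ and we can select $m=\lfloor\epsilon n\rfloor$ switches. Give each selected switch a sign. Between the centers of its outer blocks, set $p=\pm\Pi$ according to that sign. Elsewhere set $p=p_0\in[-\Pi,\Pi]$, and use the smaller value at each jump.

By Step 4, every minimizer is a stable CVP. By Step 3, the signs can be read from the minimizer, whatever $p_0$ is.

It remains to obtain exactly $N$ cells. Each of the $3m$ selected blocks has $|\sum d_i|\le C_3$, with $C_3$ independent of $\epsilon$. At most $n$ cells straddle two blocks, and each has $|d_i|\le1$. When $p_0=\Pi$, applying (A.17) to the remaining blocks gives
$$N-N'\ge\frac{(n-3m)\Pi}{32}-\frac{C(1+C_0)n}{\Pi}-n-3C_3m>0,$$
because $\Pi$ is large and $\epsilon$ is small. In the same way, $N'>N$ when $p_0=-\Pi$. By Step 1, some $p_0$ has a minimizer with exactly $N$ cells.

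Thus $Z_N^{\rm st}\ge2^m$. The exceptional probabilities are summable in $N$, and Borel–Cantelli completes the proof. ∎

### A.6. Proof of Proposition 4

We allow $1/2\le\nu\le3/2$ and show that $\log Z_N\le CN^{1-2\nu/3}+C\log N$ for all large $N$.

**Step 1: the smallest cell.** The field is Hölder continuous of order $2/5$. In a CVP this gives $|\log(\ell_{i+1}/\ell_i)|\le C_\mu\ell_i^{2/5}$, so the increments of $\ell_i^{-2/5}$ are bounded. Some cell has length at least $1/N$, and hence all have length at least $c_\mu N^{-5/2}$. In particular, all $r_i>N^{-3}$ for large $N$.

**Step 2: sensitivity of the shooting map.** Consider group $j$ of a stretch, and put $\rho=1+[T(g)]_j$. Let $U_i$ be the partial sums of $2V_i$ from the start of the group. By (A.2), (A.4), (A.7) and summation by parts,
$$|U_i|\le u:=C\rho h/L .$$
With $\tilde J_i=J_i-U_i\xi_{i+1}$, (A.6) becomes
$$J_i=\tilde J_{i-1}+U_i\xi_i,\qquad \xi_{i+1}=\xi_i+J_i/a_i,\qquad \tilde J_i=\tilde J_{i-1}-U_iJ_i/a_i .$$
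So $|\xi_{i+1}|+|\tilde J_i|/u$ grows by a factor at most $1+C\rho/L$ per cell. Across the group, $|\xi|+L|J|/h$ therefore grows by a factor at most $e^{C\rho}$. By Lemma 7(a), a stretch multiplies $|\xi|+|J|$ by at most $e^{Ck}$.

Almost surely on $\Omega_M$, this holds at all dyadic scales below some random $h_0$. Split a CVP from left to right into stretches and single cells longer than $h_0/2$. The number and the effect of those single cells are bounded independently of $N$. A complete stretch has $\sum\ell_i^{2\nu/3}\ge ck$. At most one stretch is incomplete, and by Step 1 it contributes a factor at most $N^C$. By concavity, $\sum_{i=1}^N\ell_i^{2\nu/3}\le N^{1-2\nu/3}$.

Hence, for large $N$, every CVP satisfies
$$r_N>N^{-3},\qquad |\xi_N|+|J_{N-1}|\le\Lambda_N:=N^C\exp(CN^{1-2\nu/3}).\tag{A.21}$$

**Step 3: counting.** We now drop the conditioning on $f$. Let $Z_N'$ count the CVPs satisfying (A.21), with $Z_N'=0$ if $\mu$ is not positive on $\mathcal X$.

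Take a smooth bump $\psi\ge0$ supported in $[1-N^{-3}/2,1]$, with unit reproducing kernel norm for $\mu$. By (2) and scaling, we can arrange $\int\psi\ge N^{-C}$. Write $\mu=\mu_0+\zeta\psi$, with $\zeta$ standard normal and independent of $\mu_0$.

Fix $\mu_0$, which we may take positive on $[0,1-N^{-3}]$. Consider the open set of $r_0\in(0,1)$ for which shooting gives $c_N<1-N^{-3}$. On this set, $b_{N-1}$ and $c_N$ do not depend on $\zeta$. The remaining condition for a CVP is
$$\int_{b_{N-1}}^1(q-c_N)(\mu_0+\zeta\psi)\,dq=0 .$$
It is linear in $\zeta$ with coefficient at least $N^{-C}$, so it reads $\zeta=\Xi(r_0)$ for a $C^1$ function $\Xi$. The derivative of its left side in $r_0$ is
$$(a_{N-1}-\ell_N\bar\mu_N)\xi_N-J_{N-1}/2 .$$
Thus $|\Xi'|\le N^C\Lambda_N$ at every CVP counted by $Z_N'$. The one-dimensional area formula gives
$$\int_{\mathbb R}Z_N'\,d\zeta\le\int_{\{|\Xi'|\le N^C\Lambda_N\}}|\Xi'|\,dr_0\le N^C\Lambda_N .$$
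Since the density of $\zeta$ is at most $1$, we get $\mathbb EZ_N'\le N^C\Lambda_N$. By Markov's inequality and Borel–Cantelli, $Z_N'\le N^{C+2}\Lambda_N$ eventually. By (A.21), $Z_N=Z_N'$ eventually on $\Omega_M$. ∎

### A.7. Proof of Proposition 5

The polynomial bound was proved in A.6.

**Uniqueness.** Consider the field $1+\epsilon\mu=(1+\epsilon f)+\epsilon g$, with $M=4$. Lemma 6 holds for $\epsilon g$ with $\sigma=\epsilon$ and constants independent of $\epsilon$. So does Lemma 7(b). Fix $t$ large and then $\epsilon$ small. By A.3, for large $N$ this field is positive and has a unique CVP with probability at least $1/2$.

Scaling a field does not change its CVPs, so the same holds for $\mu+1/\epsilon$. The constant $1/\epsilon$ on $\mathcal X$ extends to a function of finite reproducing kernel norm. Cameron–Martin now gives $\liminf\mathbb P_+[Z_N=1]>0$.

**Multiplicity.** Run A.5 with a fixed number $n$ of blocks and $L=N/n$. The constants $X_0,C_0,\Pi,\Gamma,\delta,C_3$ use only $L\le h^{-2\nu/3}=N$, so they do not depend on $n$. Given $m$, choose $n\ge4m+4$ so large that the counting inequality of Step 5 holds.

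Consider the event that $\sum X_j^2\le C_0n$ and that all blocks of the first $m$ triples have $X_j\le X_0$. By (A.15), its probability is at least $2^{-m}-2e^{-n}\ge2^{-m-1}$. Adding $\Gamma\psi_j$ in the outer blocks of these triples turns them into switches and leaves all other blocks unchanged. By (A.20), the norm of this shift is bounded in $N$.

So, for every $f$ satisfying (A.2), the configuration needed in Step 5 has conditional probability bounded below uniformly in $N$. For large $M$, (A.2) has probability at least $\mathbb P[\Omega_M]-o(1)$, with $\mathbb P[\Omega_M]>0$. Condition (A.3) fails with probability $o(1)$, and together with (A.2) it implies $\mu>0$. Hence $\liminf\mathbb P_+[Z_N^{\rm st}\ge2^m]>0$. ∎
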